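\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\A}{\mathcal{A}}

\title{Bang-bang property of time optimal controls for\\ heat equations with non-Lipschitz nonlinearities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study time optimal control of $y_t-\Delta y+f(x,y)=\chi_\omega u$ on a bounded $C^2$ domain of $\R^d$, with the Dirichlet condition, an open control region $\omega$ and the constraint $\|u(t)\|_{L^q}\le M$, where $q>\max\{1,d/2\}$. Every optimal control is shown to saturate the constraint at almost every time, provided the modulus of continuity of $f$ in $y$ is $o(r|\log r|^{3/2})$ on bounded sets, uniformly in $x$. No Lipschitz, sign or growth condition is needed, and the target is arbitrary. If $d\ge3$ and $\omega$ is not dense, the exponent $3/2$ is sharp in this class: for each $p>3/2$ there are a nonlinearity $f(x,y)$, nondecreasing in $y$, with $f(x,0)=0$ and modulus $O(r|\log r|^p)$, and a nonzero initial state, for which $u=0$ is a time optimal null control.
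\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^d$, $d\ge1$, be a bounded domain of class $C^2$, and let $\omega\subset\Omega$ be a nonempty open set with characteristic function $\chi_\omega$. Fix $M>0$ and $q$ with $\max\{1,d/2\}<q\le\infty$. Controls are taken from
$$
\mathcal U=\{u:\Omega\times(0,\infty)\to\R\ \text{measurable}:\ \|u(t)\|_{L^q(\Omega)}\le M\ \text{for a.e. }t>0\}.
$$
We consider two conditions on $f:\Omega\times\R\to\R$. The first is always in force, and the second involves a constant $c_0>0$.

\medskip
\noindent$(A_1)$ $f$ is measurable in $x$, continuous in $y$, and bounded on $\Omega\times[-R,R]$ for each $R>0$.

\smallskip
\noindent$(A_2)$ For each $R>0$ there is $r_0\in(0,1)$ such that
$$
|f(x,y+w)-f(x,y)|\le c_0|w|\,\big|\log|w|\big|^{3/2}\qquad(x\in\Omega,\ |y|\le R,\ 0<|w|\le r_0).
$$

Let $C_0(\Omega)$ be the space of continuous functions on $\overline\Omega$ that vanish on $\partial\Omega$. Fix $y_0\in C_0(\Omega)$ and a target set $\mathcal Q\subset C_0(\Omega)$. The state equation is
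\begin{equation}\label{state}
\left\{\begin{array}{ll}
y_t-\Delta y+f(x,y)=\chi_\omega u&\text{in }\Omega\times(0,T),\\
y=0&\text{on }\partial\Omega\times(0,T),\\
y(0)=y_0&\text{in }\Omega.
\end{array}\right.
\end{equation}
A solution means a mild solution in $C([0,T];C_0(\Omega))$. It need not be unique, so we work with triples. A triple $(T,u,y)$ is \emph{admissible} if $T>0$, $u\in\mathcal U$, $y$ solves (\ref{state}) and $y(T)\in\mathcal Q$. The time optimal control problem is
$$
(P)\qquad T^*=\inf\{T:\ (T,u,y)\text{ is admissible}\}.
$$
If $(T^*,u^*,y^*)$ is admissible, $u^*$ is called an optimal control. Our two main results are the following.

\begin{Theorem}\label{Bang}
There is $c_0=c_0(\Omega,\omega)>0$ such that, if $f$ satisfies $(A_1)$ and $(A_2)$, then every optimal control $u^*$ of $(P)$ satisfies
$$
\|u^*(t)\|_{L^q(\omega)}=\|u^*(t)\|_{L^q(\Omega)}=M\quad\text{for a.e. }t\in(0,T^*).
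$$
\end{Theorem}

\begin{Theorem}\label{Sharp}
Let $\Omega\setminus\overline\omega\neq\emptyset$ and $\mathcal Q=\{0\}$. Assume that
$$
\text{\rm(a)}\quad d\ge3\ \text{ and }\ p>3/2,\qquad\text{or}\qquad\text{\rm(b)}\quad d\ge1\ \text{ and }\ p>2.
$$
Then there are $y_0\in C_c^\infty(\Omega)\setminus\{0\}$ and $f\in C(\overline\Omega\times\R)$, nondecreasing in $y$, with $f(x,0)=0$ and
\begin{equation}\label{modp}
|f(x,y+w)-f(x,y)|\le C|w|\,\big|\log|w|\big|^{p}\qquad(x\in\Omega,\ y\in\R,\ 0<|w|\le1/2),
\end{equation}
such that $0<T^*<\infty$ and $u^*=0$ is an optimal control of $(P)$. In case {\rm(b)}, $f$ can be taken independent of $x$.
\end{Theorem}

Condition $(A_2)$ holds with every $c_0$ when the local modulus of continuity is $o(r|\log r|^{3/2})$. Besides locally Lipschitz functions, this covers $y\log|y|$, the nowhere differentiable function $\sum_n2^{-n}\sin(2^ny)$, and $\pm y\log^p(2+1/|y|)$ for $0<p<3/2$. For $p>1$ the last example violates even Osgood's uniqueness condition. Theorem~\ref{Bang} does not use the sign condition
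\begin{equation}\label{sign}
f(x,y)\,y\ge0\qquad(x\in\Omega,\ y\in\R).
\end{equation}
When (\ref{sign}) is added, optimal null controls exist for every $y_0\ne0$ (Proposition~\ref{Exist}). The nonlinearities in Theorem~\ref{Sharp} satisfy (\ref{sign}), and for them (\ref{state}) has a unique global solution.

The bang-bang property for linear equations controlled on all of $\Omega$ goes back to Fattorini \cite{Fat}. Mizel and Seidman \cite{MS} connected it with null controllability from measurable sets of times, and G.~Wang \cite{W} treated the internally controlled heat equation in this way. For semilinear equations with $\omega\ne\Omega$ and a point target, Phung, L.~Wang and C.~Zhang \cite{PWZ} proved the property for globally Lipschitz $f$ with (\ref{sign}), building on \cite{PW}. Kunisch and L.~Wang \cite{KW} obtained a local result without (\ref{sign}). The closest work is that of L.~Wang and Q.~Yan \cite{WY}. There $f=f(y)$ is locally Lipschitz and satisfies (\ref{sign}), $\mathcal Q=\{0\}$, $d<q<\infty$ and $q\ge2$. Theorem~\ref{Bang} contains their theorem. For locally Lipschitz $f$, minor changes in their proof would already allow other targets and remove (\ref{sign}). What is new here is the removal of the Lipschitz condition and the determination of the exponent at which the property breaks down.

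Observability from space-time sets of positive measure, known for the heat equation since \cite{AEWZ}, has recently been extended to bounded potentials by Zhu \cite{Zhu} for $d=1$ and by M.~Wang and C.~Zhang \cite{WZ} for all $d$. Those results enlarge the class of observation sets. Like the estimates of \cite{PW,PWZ}, they apply directly to (\ref{state}) only if the difference quotients of $f$ are bounded, which $(A_2)$ does not guarantee. We know of no earlier bang-bang theorem for (\ref{state}) with $\omega\neq\Omega$, a point target and $f$ not locally Lipschitz.

The exponent $3/2$ is familiar from the work of Fern\'andez-Cara and Zuazua \cite{FZ2}, where it restricts the growth of $f$ at infinity. For the model nonlinearities $Ky\log^p(2+|y|)$ that restriction has since been relaxed to $p\le2$; see \cite{CEM} and its references. Both in \cite{FZ2} and here, $3/2$ comes from the exponent $2/3$ in the following estimate, which is the only observability result we use. It concerns the equation
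\begin{equation}\label{adj}
-\varphi_t-\Delta\varphi+a\varphi=0\ \text{ in }\Omega\times(0,\tau),\qquad\varphi|_{\partial\Omega}=0,\qquad\varphi(\tau)\in L^2(\Omega).
\end{equation}

\begin{Lemma}[{\cite[Theorem 1.2]{FZ1}}]\label{Obs}
For every nonempty open $\omega_0\subset\Omega$ there is $C=C(\Omega,\omega_0)$ such that, for all $\tau>0$, all $a\in L^\infty(\Omega\times(0,\tau))$ and all solutions of (\ref{adj}),
$$
\|\varphi(0)\|_{L^2(\Omega)}^2\le e^{C(1+1/\tau+\tau\|a\|_\infty+\|a\|_\infty^{2/3})}\int_0^\tau\!\!\int_{\omega_0}\varphi^2\,dx\,dt.
$$
\end{Lemma}

We deduce Theorem~\ref{Bang} from a local controllability result by the time translation argument of \cite{MS,W,PWZ,WY}. To prove that result, we linearize $f$ only above an amplitude $e^{-C/\tau}$ on an interval of length $\tau$, and we square the size of the state on that interval. This step is repeated on dyadic intervals approaching a density point, in the spirit of \cite{LR,W,PW}.

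For Theorem~\ref{Sharp}(a) we build a region in which any nonzero motion increases a certain linear functional of the state. A trajectory that starts and ends at zero in this region must stay at rest there, and unique continuation then deprives the control of all influence on a second region. The functional is given by a solution of Meshkov type \cite{Me}. Real solutions of this type were found by Filonov and Krymskii \cite{FK} on cylinders, and by Frank and Ivanisvili \cite{FI} in $\R^d$, $d\ge3$. We need a compactly supported version with further properties and construct it in full, but the mechanism is Meshkov's. Part (b) uses the classical dead core effect of strong absorption; see \cite{V}.

We leave open the case $p=3/2$ with a large constant, and the range $3/2<p\le2$ when $d\le2$ or when $f$ is independent of $x$. For $q=\infty$, Theorem~\ref{Bang} concerns the norm of $u^*(t)$ and does not assert that $|u^*|=M$ pointwise.

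Section 2 contains basic estimates and a linear control result. Theorems~\ref{Bang} and~\ref{Sharp} are proved in Sections 3 and 4. Equations posed in $\Omega$ always carry the homogeneous Dirichlet condition, $e^{t\Delta}$ is the corresponding semigroup, and $[y]_r=\max\{-r,\min\{y,r\}\}$ denotes truncation at height $r\ge0$.

\section{Preliminary results}

We first recall some standard facts. For $t>0$ the operator $e^{t\Delta}:L^q(\Omega)\to C_0(\Omega)$ is compact and norm continuous in $t$. Its norm is at most $t^{-d/(2q)}$, which is integrable near $0$. Hence, for fixed $z_0\in C_0(\Omega)$ and $F$ in a bounded subset of $L^\infty(0,T;L^q(\Omega))$, the solutions of $z_t-\Delta z=F$, $z(0)=z_0$, form a relatively compact subset of $C([0,T];C_0(\Omega))$. They are also energy solutions, because $L^q(\Omega)\subset H^{-1}(\Omega)$. If $a$ and $F$ are bounded, the solution of $z_t-\Delta z+az=F$, $z(0)=z_0$, satisfies
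\begin{equation}\label{max}
\|z(t)\|_\infty\le e^{t\|a\|_\infty}\big(\|z_0\|_\infty+t\|F\|_\infty\big).
\end{equation}

\begin{Lemma}\label{Apriori}
Assume $(A_1)$ and (\ref{sign}). For all $u\in\mathcal U$ and $T>0$, equation (\ref{state}) has a solution, and every solution satisfies
\begin{equation}\label{comp}
|y(t)|\le e^{t\Delta}|y_0|+\int_0^te^{(t-s)\Delta}|u(s)|\,ds\le\|y_0\|_\infty+M\int_0^Ts^{-d/(2q)}\,ds.
\end{equation}
The solution is unique if $f$ is nondecreasing in $y$.
\end{Lemma}

\begin{proof}
Let $Y\ge0$ be the middle term of (\ref{comp}) and $R$ the last one. We have $(y-Y)_t-\Delta(y-Y)\le-f(x,y)$, and $f(x,y)\ge0$ where $y>Y$. As in \cite{WY}, testing with $(y-Y)^+$ gives $y\le Y$. Likewise $y\ge-Y$. The equation with the bounded nonlinearity $f(x,[y]_R)$ has a solution by Schauder's theorem and the compactness recalled above. This solution obeys (\ref{comp}), so it solves (\ref{state}). In the monotone case, uniqueness follows by testing with the difference of two solutions.
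\end{proof}

The next result shows that a small proportion of the control times can be discarded, at the price of an exponentially small final error.

\begin{Proposition}\label{Linear}
There are $B\ge1$, $\eta\in(0,1/4)$ and $\tau'\in(0,1)$, depending only on $\Omega$ and $\omega$, with the following property. Let $0<\tau\le\tau'$, let $\|a\|_\infty\le\tau^{-3/2}$, and let $E\subset(0,\tau)$ be measurable with
\begin{equation}\label{dense}
|(0,\tau)\setminus E|\le\eta\tau/2.
\end{equation}
Then for each $w_0\in C_0(\Omega)$ there is $v$, vanishing outside $\omega\times E$, such that the solution of $w_t-\Delta w+aw=v$, $w(0)=w_0$, satisfies
$$
\|v\|_\infty\le e^{B/\tau}\|w_0\|_\infty,\qquad\|w(\tau)\|_\infty\le e^{-3B/\tau}\|w_0\|_\infty.
$$
\end{Proposition}

\begin{proof}
Choose a ball $\omega_0$ of radius $r$ whose concentric double lies in $\omega$. Let $\varphi$ solve (\ref{adj}). Lemma~\ref{Obs} on $(0,\tau/2)$ gives $C_1=C_1(\Omega,\omega)>0$ with
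\begin{equation}\label{L1}
\|\varphi(0)\|_{L^1(\Omega)}\le e^{C_1/\tau}\|\varphi\|_{L^\infty(\omega_0\times(0,\tau/2))}.
\end{equation}
Put $B=C_1+1$, and fix $\eta\in(0,1/4)$ with $r^2/(8\eta)\ge4B$.

Let $x\in\omega_0$ and $0<t<\tau/2$. By (\ref{dense}), the set $E_t=E\cap(t+\eta\tau,t+2\eta\tau)$ has measure at least $\eta\tau/2$. For $s\in E_t$, comparison with the Gaussian kernel yields
$$
|\varphi(x,t)|\le e^{\tau^{-1/2}}(4\pi\eta\tau)^{-d/2}\Big(\|\varphi(s)\|_{L^1(\omega)}+e^{-r^2/(8\eta\tau)}\|\varphi(s)\|_{L^1(\Omega)}\Big).
$$
Moreover $\|\varphi(s)\|_{L^1(\Omega)}\le e^{\tau^{-1/2}}\|\varphi(\tau)\|_{L^1(\Omega)}$. Take $\tau'$ so small that
$$
2(\eta\tau)^{-1}(4\pi\eta\tau)^{-d/2}e^{2\tau^{-1/2}}\le e^{1/\tau}\qquad(0<\tau\le\tau').
$$
Averaging over $s\in E_t$ and using (\ref{L1}), we find
\begin{equation}\label{weakobs}
\|\varphi(0)\|_{L^1(\Omega)}\le e^{B/\tau}\|\varphi\|_{L^1(\omega\times E)}+e^{-3B/\tau}\|\varphi(\tau)\|_{L^1(\Omega)}.
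\end{equation}

Give $L^1(\omega\times E)\times L^1(\Omega)$ the weighted norm on the right of (\ref{weakobs}). The functional $(\varphi|_{\omega\times E},\varphi(\tau))\mapsto\int_\Omega w_0\varphi(0)$ has norm at most $\|w_0\|_\infty$. By the Hahn--Banach theorem there are $v$ and $z$ with $\|v\|_\infty\le e^{B/\tau}\|w_0\|_\infty$ and $\|z\|_\infty\le e^{-3B/\tau}\|w_0\|_\infty$ such that
$$
\int_\Omega w_0\varphi(0)+\int_{\omega\times E}v\varphi=\int_\Omega z\varphi(\tau)
$$
for all solutions of (\ref{adj}). The left side equals $\int_\Omega w(\tau)\varphi(\tau)$, so $w(\tau)=z$.
\end{proof}

\section{Proof of Theorem~\ref{Bang}}

We define
$$
c_0=(5B)^{-3/2}
$$
and study the equation
\begin{equation}\label{weq}
w_t-\Delta w+g(x,t,w)=v.
\end{equation}
Here $g$ is measurable in $(x,t)$ and continuous in $w$, and for some $r_0\in(0,1)$
\begin{equation}\label{gb}
|g(x,t,w)|\le c_0|w|\,\big|\log|w|\big|^{3/2}\qquad(0<|w|\le r_0).
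\end{equation}
In particular $g(x,t,0)=0$.

\begin{Lemma}\label{Step}
There is $\tau''=\tau''(\Omega,\omega,r_0)\in(0,\tau']$ with the following property. Let $0<\tau\le\tau''$ and $\e=e^{-B/\tau}$. Let $E\subset(0,\tau)$ satisfy (\ref{dense}), and let $w_0\in C_0(\Omega)$ satisfy $\|w_0\|_\infty\le\e^2$. Then there are $v$ and a solution $w$ of (\ref{weq}) on $[0,\tau]$ such that
$$
w(0)=w_0,\qquad|v|\le\e\chi_{\omega\times E},\qquad|w|\le\e^{1/2},\qquad\|w(\tau)\|_\infty\le\e^4.
$$
\end{Lemma}

\begin{proof}
We take $\tau$ so small that $\e^{1/2}\le\min\{r_0,e^{-3/2}\}$, and we decrease it finitely many more times below. The set
$$
\mathcal K=\{\xi\in C([0,\tau];C_0(\Omega)):\ \xi(0)=w_0,\ |\xi|\le\e^{1/2},\ \|\xi_t-\Delta\xi\|_\infty\le1\}
$$
is nonempty, convex and compact. For $\xi\in\mathcal K$ put
$$
a_\xi=\frac{\xi\,g(x,t,\xi)}{\max\{\xi^2,\e^{10}\}},\qquad b_\xi=g(x,t,\xi)-a_\xi\xi.
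$$
Note that $c_0|\log\e^5|^{3/2}=\tau^{-3/2}$. Where $|\xi|\ge\e^5$, we have $b_\xi=0$ and $|a_\xi|\le\tau^{-3/2}$. Where $|\xi|<\e^5$, we have $|g(x,t,\xi)|\le\tau^{-3/2}\e^5$, since $r|\log r|^{3/2}$ increases on $(0,e^{-3/2})$. Thus, everywhere,
\begin{equation}\label{ab}
|a_\xi|\le\tau^{-3/2},\qquad|b_\xi|\le\tau^{-3/2}\e^5.
\end{equation}
Let $\Phi(\xi)$ be the convex set of those $w$ which, for some $v$ with $|v|\le\e\chi_{\omega\times E}$, satisfy
\begin{equation}\label{lin}
w_t-\Delta w+a_\xi w+b_\xi=v,\qquad w(0)=w_0,\qquad\|w(\tau)\|_\infty\le\e^4.
\end{equation}

\emph{Step 1. $\Phi(\xi)$ is nonempty.} Take the control of Proposition~\ref{Linear} for $a_\xi$ and $w_0$. It is bounded by $\e$. Estimating the effect of $b_\xi$ by (\ref{max}) and (\ref{ab}), we get for small $\tau$
$$
\|w(\tau)\|_\infty\le\e^5+e^{\tau^{-1/2}}\tau^{-1/2}\e^5\le\e^4.
$$

\emph{Step 2. $\Phi(\xi)\subset\mathcal K$.} For $w\in\Phi(\xi)$ and small $\tau$,
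$$
|w|\le e^{\tau^{-1/2}}(\e^2+\tau\e+\tau^{-1/2}\e^5)\le\e^{1/2},\qquad|w_t-\Delta w|\le\tau^{-3/2}(\e^{1/2}+\e^5)+\e\le1.
$$

\emph{Step 3. The graph of $\Phi$ is closed.} Let $\xi_n\to\xi$ and $w_n\to w$ in $\mathcal K$, with $w_n\in\Phi(\xi_n)$. Then $a_{\xi_n}\to a_\xi$ and $b_{\xi_n}\to b_\xi$ pointwise and boundedly. A subsequence of the controls converges weakly-$*$ to a function $v$ with $|v|\le\e\chi_{\omega\times E}$. So (\ref{lin}) passes to the limit.

The Kakutani--Fan--Glicksberg theorem gives $w\in\Phi(w)$. Since $a_ww+b_w=g(x,t,w)$, the lemma follows.
\end{proof}

Iteration gives local null controllability from a measurable set of times.

\begin{Proposition}\label{Control}
Let $g$ satisfy (\ref{gb}) on $\Omega\times(0,T)$, let $E\subset(0,T)$ have positive measure, and let $\kappa>0$. Then there are $0<t_0<t_1<T$ and $\rho>0$ with the following property. For each $w_0\in C_0(\Omega)$ with $\|w_0\|_\infty\le\rho$, there are $v$ with $|v|\le\kappa\chi_{\omega\times E}$ and a solution $w$ of (\ref{weq}) on $[t_0,t_1]$ such that $w(t_0)=w_0$ and $w(t_1)=0$.
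\end{Proposition}

\begin{proof}
Let $t_1\in(0,T)$ be a density point of $E$. Choose $\tau_0\le\tau''$ such that $0<2\tau_0<t_1$, $e^{-B/\tau_0}\le\kappa$, and
$$
|(t_1-2\tau,t_1)\setminus E|\le\eta\tau/2\qquad(0<\tau\le\tau_0).
$$
Put $\tau_j=2^{-j}\tau_0$, $\e_j=e^{-B/\tau_j}$, $t_0=t_1-2\tau_0$ and $\rho=\e_0^2$. Since $\e_j^4=\e_{j+1}^2$, Lemma~\ref{Step} can be applied successively on the adjacent intervals $[t_1-2\tau_j,t_1-\tau_j]$, $j\ge0$. This defines $v$ and $w$ on $[t_0,t_1)$, with $|v|\le\e_j\le\kappa$ and $|w|\le\e_j^{1/2}$ on the $j$th interval. Hence $w$ extends continuously by $w(t_1)=0$. As $v-g(x,t,w)$ is bounded, the Duhamel formula holds on all of $[t_0,t_1]$.
\end{proof}

As a first consequence, the existence results of \cite{WY} persist under $(A_2)$.

\begin{Proposition}\label{Exist}
Assume $(A_1)$, $(A_2)$ and (\ref{sign}). If $\mathcal Q=\{0\}$ and $y_0\neq0$, then $(P)$ has an optimal control.
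\end{Proposition}

\begin{proof}
By (\ref{sign}), $f(x,0)=0$, so $g=f$ satisfies (\ref{gb}). Let $\rho$ be given by Proposition~\ref{Control} with $E=(0,1)$ and $\kappa=M|\Omega|^{-1/q}$. By Lemma~\ref{Apriori}, a solution with $u=0$ satisfies $|y(t)|\le e^{t\Delta}|y_0|\le\rho$ at some large time $t$. From there it can be steered to zero by a control in $\mathcal U$. So admissible triples exist.

Take admissible triples $(T_n,u_n,y_n)$ with $T_n\to T^*$, and replace $u_n$ and $y_n$ by zero after $T_n$. By (\ref{comp}), the functions $f(x,y_n)$ are uniformly bounded on $\Omega\times(0,T^*+1)$. Along a subsequence, $y_n\to y$ uniformly there, and $u_n\to u\in\mathcal U$ weakly-$*$. The limit solves (\ref{state}), and $y(T^*)=0$. Finally, $T^*>0$ because $y_0\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Bang}]
Let $(T^*,u^*,y^*)$ be admissible, and suppose that the conclusion fails. Then there are $m>0$ and $E\subset(0,T^*)$ with $|E|>0$ such that $\|u^*(t)\|_{L^q(\omega)}\le M-m$ for $t\in E$. By $(A_2)$, the function
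$$
g(x,t,w)=f(x,y^*(x,t)+w)-f(x,y^*(x,t))
$$
satisfies (\ref{gb}). Let $t_0,t_1,\rho$ be given by Proposition~\ref{Control} with $\kappa=m|\Omega|^{-1/q}$. By continuity of $y^*$, there is $\delta\in(0,t_0)$ such that
$$
w_0=y^*(t_0-\delta)-y^*(t_0)
$$
satisfies $\|w_0\|_\infty\le\rho$. Take the corresponding $v$ and $w$, and extend them by zero to $(t_1,T^*]$. Define
$$
(u,y)(t)=\begin{cases}(u^*,y^*)(t),&0\le t\le t_0-\delta,\\ (\chi_\omega u^*+v,\ y^*+w)(t+\delta),&t_0-\delta<t\le T^*-\delta,\end{cases}
$$
and put $u=0$ for later times. The two pieces of $y$ match at $t_0-\delta$. Since $f$ does not depend on $t$, $y$ solves (\ref{state}). The choice of $\kappa$ gives $u\in\mathcal U$. But $y(T^*-\delta)=y^*(T^*)\in\mathcal Q$, which contradicts the definition of $T^*$.
\end{proof}

\section{Proof of Theorem~\ref{Sharp}}

We begin with a compactly supported real solution of Meshkov type.

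\begin{Proposition}\label{Mesh}
Let $d\ge3$, $\gamma\ge10$ and $\beta=3\gamma/2+3$. There exist a bounded smooth open set $D\subset\R^d$ with $\R^d\setminus\overline D$ connected, and functions $h\in C^\infty(\overline D)$, $V\in C^\infty(D)$ and $\psi\in C_c^\infty(\R^d)$, with the following properties for some $c,C,\bar h>0$.
\begin{enumerate}
\item[\rm(i)] $h>0$ in $D$, while $h=0$ and $\nabla h\ne0$ on $\partial D$.
\item[\rm(ii)] $\psi=0$ outside $D$, $\psi\neq0$ a.e.\ in $D$, and
$$\Delta\psi=V\psi,\qquad ch^{-\beta}-C\le V\le Ch^{-\beta}\qquad\text{in }D.$$
\item[\rm(iii)] There is a positive, locally Lipschitz function $\A$ on $(0,\bar h]$ such that $(\log\A)'(s)\ge cs^{-\gamma-1}$ a.e., and $|\psi|\le C\A(h)$ where $h\le\bar h$.
\item[\rm(iv)] $|\{x\in D:\ h\le\bar h,\ |\psi|\le\vartheta\A(h)\}|\le C\vartheta^{1/2}$ for all $\vartheta>0$.
\end{enumerate}
\end{Proposition}

\begin{proof}
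We first regard $h>0$ as a coordinate and work with two angles $\theta_0,\theta_1\in\R/2\pi\mathbb Z$. Put $\nu_0=1$, $\nu_1=1/\sinh(1+h)$, $K=h^{-\beta}$, and
$$
L=\partial_h^2+\nu_0^2\partial_{\theta_0}^2+\nu_1^2\partial_{\theta_1}^2,\qquad
\Gamma(X,Y)=X_hY_h+\nu_0^2X_{\theta_0}Y_{\theta_0}+\nu_1^2X_{\theta_1}Y_{\theta_1}.
$$
The index in $\theta_j$ and $\nu_j$ is read modulo $2$.

\medskip
\emph{Step 1. The modes.} Let $\alpha=2/\gamma\le1/5$, and let $j_0$ be a large even integer. For $j\ge j_0$ put
$$
h_j=j^{-\alpha},\quad\ell_j=h_j-h_{j+1},\quad k_j=\frac{16\,j^{2+\alpha}}{\alpha(2+\alpha)},\quad\delta_j=k_{j+1}-k_j,
$$
$$
Z_j=[h_j-\ell_j/4,\,h_j+\ell_j/4],\qquad I_j=[h_{j+1}-\ell_{j+1}/4,\,h_j+\ell_j/4].
$$
Only consecutive intervals $I_j$ meet, and $I_{j-1}\cap I_j=Z_j$. Constants below are independent of $j$ and $j_0$, and $o(\cdot)$ refers to $j\to\infty$. We have $\delta_j\asymp j^{1+\alpha}$ and $\delta_j\ell_j\to16$. On $I_j$,
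\begin{equation}\label{sizes}
k_j\asymp h^{-\gamma-1},\qquad K\asymp j^{3+3\alpha},\qquad k_j\delta_j=o(K),\qquad K=o(k_j^2).
\end{equation}
Let $n_j=\lfloor k_j/\nu_j(h_j)\rfloor$. Since $k_j\ell_j=O(j)$, we have $n_j\nu_j=k_j+o(\delta_j)$ on $I_j$.

Choose a smooth $\chi_j:\R\to[0,1]$, supported in the interior of $I_j$ and equal to $1$ on $[h_{j+1}-\ell_{j+1}/8,\,h_j+\ell_j/8]$. Choose a smooth $\mu_j$ on $I_j$ with $\mu_j=0$ on $Z_j$ and $1+\mu_j=k_{j+2}/k_j$ on $Z_{j+1}$. This can be done with
\begin{equation}\label{cut}
|\chi_j^{(i)}|\le C_i\delta_j^i,\qquad|\mu_j^{(i)}|\le C_i(\delta_j/k_j)\,\delta_j^i\qquad(i\ge0).
\end{equation}
The function $P_j=\big((1+\mu_j)^2n_j^2\nu_j^2+K\big)^{1/2}$ satisfies
$$
P_j=(1+o(1))k_j,\qquad|P_j'|\le C(\delta_j^2+k_j+|K'|/k_j)\le C\delta_j^2\qquad\text{on }I_j.
$$
Let $A_j$ solve $A_j''=P_j^2A_j$ on $I_j$, with $A_j'=P_jA_j>0$ at the left endpoint. Then $A_j,A_j'>0$ on $I_j$. We normalize by $A_{j_0}(h_{j_0})=1$ and $A_j(h_j)=A_{j-1}(h_j)$.

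The function $X=A_j'/A_j-P_j$ vanishes at the left endpoint and solves $X'=-(A_j'/A_j+P_j)X-P_j'$. Hence $|X|\le\sup|P_j'|/\inf P_j$, and
\begin{equation}\label{ric}
A_j'/A_j=P_j+o(\delta_j).
\end{equation}
For $j>j_0$ we have $P_{j-1}^2-P_j^2=(k_{j+1}+o(\delta_j))^2-(k_j+o(\delta_j))^2$ on $Z_j$. So $P_{j-1}-P_j=(1+o(1))\delta_j$ there, and
\begin{equation}\label{cross}
\log(A_{j-1}/A_j)=(1+o(1))\,\delta_j\,(h-h_j)\qquad\text{on }Z_j.
\end{equation}
Thus $A_{j-1}\asymp A_j$ on $Z_j$. On the part of $Z_j$ where $|h-h_j|\ge\ell_j/8$, the smaller of the two is at most half the larger.

Put $\bar h=h_{j_0}$, and $\A=A_j$ on $[h_{j+1},h_j]$. By (\ref{cross}), $\A$ is the larger amplitude on each overlap. It is continuous, and $(\log\A)'\ge ch^{-\gamma-1}$ by (\ref{ric}).

\medskip
\emph{Step 2. An approximate solution.} Fix a smooth $\pi$-periodic function $b$ with $b(s)=s$ for $|s|\le\pi/3$. For $0<h\le\bar h$ define
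$$
F_j(h,s)=\chi_j(h)\cos\big(s+\mu_j(h)b(s)\big),\qquad W=\sum_{j\ge j_0}A_j(h)F_j(h,n_j\theta_j).
$$
The equation for $A_j$ gives $\mathcal R:=(L-K)W=\sum_j\mathcal R_j$, where
\begin{equation}\label{res}
\mathcal R_j=A_jn_j^2\nu_j^2\big(\partial_s^2F_j+(1+\mu_j)^2F_j\big)+2A_j'\partial_hF_j+A_j\partial_h^2F_j.
\end{equation}
The expression in large parentheses is $\chi_j$ times a fixed smooth function of $(\mu_j,s)$, periodic in $s$, which vanishes for $\mu_j=0$. Also $|A_j^{(i)}|\le C_ik_j^iA_j$, by (\ref{ric}) and the differential equation. Hence (\ref{cut}) implies, for every derivative $\partial^i$ of order $i$ in $(h,\theta_0,\theta_1)$,
\begin{equation}\label{der}
|\partial^iW|\le C_ik_j^i\A,\qquad|\partial^i\mathcal R|\le C_i\delta_jk_j^{i+1}\A\qquad(h_{j+1}\le h\le h_j).
\end{equation}
We claim that
\begin{equation}\label{nondeg}
Q:=\Gamma(W,W)+h^{-2\gamma-2}W^2\ge ch^{-2\gamma-2}\A^2\qquad\text{on }\operatorname{supp}\mathcal R.
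\end{equation}
By continuity it is enough to consider points where $\mathcal R\neq0$. Write $\Theta_j=n_j\theta_j+\mu_jb(n_j\theta_j)$, so that $n_j/2\le\partial_{\theta_j}\Theta_j\le2n_j$.

Suppose first that $|h-h_j|<\ell_j/8$ for some $j>j_0$. Near this point $\chi_{j-1}=\chi_j=1$, $\mu_j=0$, and $\mu_{j-1}$ is constant. By (\ref{res}), $\mathcal R_j=0$. By the choice of $b$, also $\mathcal R_{j-1}=0$ if $\operatorname{dist}(n_{j-1}\theta_{j-1},\pi\mathbb Z)\le\pi/3$. So this distance exceeds $\pi/3$, and $|\sin\Theta_{j-1}|\ge1/2$. The $j$th mode does not depend on $\theta_{j-1}$. Therefore $|\partial_{\theta_{j-1}}W|\ge ck_jA_{j-1}\ge ck_j\A$.

At any other point, with $h\in[h_{j+1},h_j]$, we have $W=A_j\cos\Theta_j+W_1$, where $W_1$ is independent of $\theta_j$ and $|W_1|\le A_j/2$. If $|\cos\Theta_j|\ge3/4$, then $|W|\ge A_j/4$. Otherwise $|\partial_{\theta_j}W|\ge ck_jA_j$. This proves (\ref{nondeg}).

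\medskip
\emph{Step 3. Correction on the nodal set.} We now make the error a multiple of the function. (An amplitude correction with the same purpose is used in \cite{KX}.) Put $H=\mathcal R/(2Q)$ where $Q>0$, and $H=0$ elsewhere. By (\ref{der}) and (\ref{nondeg}), $H$ is smooth and
$$
|\partial^iH|\le C_i\delta_jk_j^{i-1}\A^{-1}\qquad(h_{j+1}\le h\le h_j).
$$
Let $U=W-HW^2$. For large $j_0$ we have $|HW|\le C\delta_j/k_j\le1/2$, so $|W|/2\le|U|\le2|W|$. Using $\mathcal R=2HQ$, we compute
$$
(L-K)U=W\big[2h^{-2\gamma-2}HW-2H\,LW-4\Gamma(W,H)-W(L-K)H\big].
$$
The bracket is smooth and of size $O(k_j\delta_j)$. Since $W=U/(1-HW)$, it follows from (\ref{sizes}) that, for large $j_0$,
\begin{equation}\label{V0}
LU=V_0U,\qquad V_0\text{ smooth},\qquad K/2\le V_0\le2K\qquad(0<h\le\bar h).
\end{equation}

Fix $h\in[h_{j+1},h_j]$ and the angle $\theta_{j+1}$. Then $W/\A$ equals $\cos\Theta_j$ plus a constant. The phase $\Theta_j$ runs through $n_j$ periods, with derivative at least $n_j/2$. Consequently
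\begin{equation}\label{sub}
|\{\theta_j:\ |U|\le\vartheta\A(h)\}|\le C\vartheta^{1/2}\qquad(\vartheta>0).
\end{equation}

Near $h=\bar h$ we have $\mathcal R=0$ and $U=A_{j_0}(h)\cos n\theta_0$, where $n=n_{j_0}$. Extend $U$ to $h>\bar h$ as $A(h)\cos n\theta_0$, where $A$ is a smooth positive continuation of $A_{j_0}$ equal to $e^{-n(1+h)}$ for $h\ge1$. Then $LU=V_0U$ for all $h>0$, with $V_0$ smooth and $V_0=0$ for $h\ge1$.

\medskip
\emph{Step 4. Passage to $\R^3$.} Let $(r,z,\theta_1)$ be cylindrical coordinates. Introduce toroidal coordinates by
$$
\zeta=\frac{r+iz-1}{r+iz+1}=e^{-(1+h)+i\theta_0},
$$
and let $D$ be the solid torus $\{|\zeta|<e^{-1}\}$. The map $r+iz\mapsto\log\zeta$ is conformal, and its derivative has modulus $\sinh(1+h)/r$. Hence $\psi=r^{-1/2}U$ satisfies
$$
\Delta\psi=r^{-1/2}\Big(U_{rr}+U_{zz}+\frac{U_{\theta_1\theta_1}+U/4}{r^2}\Big)=V\psi,\qquad V=\frac{\sinh^2(1+h)\,V_0+1/4}{r^2}.
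$$
For $h\ge1$ we have $U=\operatorname{Re}\zeta^n$ and $V_0=0$, so $\psi$ and $V$ are smooth across the circle $\zeta=0$. Near $\partial D$, each derivative of $\psi$ is bounded by a power of $1/h$ times $\A(h)\le Ce^{-ch^{-\gamma}}$. So $\psi$ extends smoothly by zero. Finally, replace $h$ by a smooth function on $\overline D$ that equals $h$ where $h\le1$ and is at least $1$ elsewhere. Properties (i)--(iv) follow from Step 1, (\ref{der}), (\ref{V0}) and (\ref{sub}).

\medskip
\emph{Step 5. Passage to $d>3$.} Translate the preceding example so that $\overline D\subset\{x_3>0\}$. Compose $h,V,\psi$ with the map $x\mapsto(x_1,x_2,|x''|)$, where $x''=(x_3,\dots,x_d)$, and replace $D$ by its preimage. Multiply $\psi$ by $|x''|^{-(d-3)/2}$. The new function solves the equation with potential $V-\frac14(d-3)(d-5)|x''|^{-2}$. Since $|x''|$ is bounded above and away from zero on the new set $D$, all the stated properties persist.
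\end{proof}

The next lemma bounds the decay of a solution across a layer of width $\varrho^6$ at the level $h=\varrho$. The loss is at most $\exp(C\varrho^{6-\gamma})$, whereas $\A$ grows across the same layer by the much larger factor $\exp(c\varrho^{5-\gamma})$.

\begin{Lemma}\label{Layer}
Keep the notation of Proposition~\ref{Mesh}, and let $T_0,R,C_1>0$. There are $C_2,\varrho_0>0$ with the following property. Let $0<T\le T_0$, and let $y\in C(\overline D\times[0,T])$ satisfy
$$
|y|\le R,\qquad|y_t-\Delta y|\le C_1h^{-\beta}|y|,\qquad y(0)=y(T)=0\qquad\text{in }D.
$$
If $0<\varrho\le\varrho_0$ and $|y|\ge\exp(-\varrho^{6-\gamma})$ at some point where $h=\varrho$, then
$$
\int_0^T\!\!\int_{\{\varrho+\varrho^6<h<\varrho+4\varrho^6\}}|y|\,dx\,dt\ge\exp(-C_2\varrho^{6-\gamma}).
$$
\end{Lemma}

\begin{proof}
Put $\ell=\varrho^6$, $s_0=\varrho^{6-\gamma}$ and $z=(h-\varrho)/\ell$. Throughout, $\varrho$ is small, constants are independent of $\varrho$, $T$ and $y$, and $\|\cdot\|$ is the norm of $L^2(D\times\R)$.

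\medskip
\emph{Step 1. A Carleman estimate.} This is the usual commutator computation, with the dependence on $\ell$ recorded. Let $\phi=se^z$. Let $v$ have compact support in $\{|z|<3\}\times\R$, with $v_t$ and $D_x^2v$ in $L^2$. For $w=e^\phi v$ we have $e^\phi(v_t-\Delta v)=S_1w+S_2w$, where
$$
S_1=-\Delta-|\nabla\phi|^2,\qquad S_2=\partial_t+2\nabla\phi\cdot\nabla+\Delta\phi.
$$
Integration by parts gives
$$
2\langle S_1w,S_2w\rangle=\iint\Big(4D^2\phi(\nabla w,\nabla w)+\big(4D^2\phi(\nabla\phi,\nabla\phi)-\Delta^2\phi\big)w^2\Big).
$$
Here $D^2\phi=\phi(\ell^{-2}\nabla h\otimes\nabla h+\ell^{-1}D^2h)$, and $|\nabla h|\ge c$ on the support of $w$. Therefore
$$
D^2\phi\ge-Cs\ell^{-1}I,\qquad D^2\phi(\nabla\phi,\nabla\phi)\ge cs^3\ell^{-4},\qquad|\Delta^2\phi|\le Cs\ell^{-4}.
$$
Moreover $\|\nabla w\|^2\le\|S_1w\|\|w\|+Cs^2\ell^{-2}\|w\|^2$. It follows that
$$
\|S_1w+S_2w\|^2\ge\|S_1w\|^2-Cs\ell^{-1}\|S_1w\|\|w\|+(cs^3\ell^{-4}-Cs^3\ell^{-3}-Cs\ell^{-4})\|w\|^2.
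$$
For $s$ and $1/\ell$ larger than a fixed constant, Young's inequality yields
\begin{equation}\label{carl}
s^3\ell^{-4}\|e^\phi v\|^2\le C\|e^\phi(v_t-\Delta v)\|^2.
\end{equation}

\emph{Step 2. Local bounds.} Extend $y$ by zero for $t\notin[0,T]$. Since $y(0)=y(T)=0$, the differential inequality holds in $D\times\R$. Interior parabolic estimates on cylinders of radius $c\varrho$ show that $y_t$ and $D_x^2y$ are locally in $L^2$ and that, in $\{|z|<5\}$,
$$
|\nabla y|\le C\varrho^{-\beta},\qquad|y(x,t)-y(x,t')|\le C\varrho^{-\beta}|t-t'|^{1/2}.
$$
So $|y|\ge e^{-s_0}/2$ on a parabolic cylinder of radius $c\varrho^\beta e^{-s_0}$ contained in $\{|z|<1\}\times\R$. Hence
\begin{equation}\label{mass}
\iint_{|z|<1}y^2\ge e^{-(d+5)s_0}.
\end{equation}
Testing $y_t-\Delta y$ with $y$ times the square of a cutoff in $z$ gives
\begin{equation}\label{cacc}
\iint_{2<z<3}(y^2+|\nabla y|^2)\le\varrho^{-C}\iint_{1<z<4}y^2\le R\varrho^{-C}\iint_{1<z<4}|y|.
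\end{equation}

\emph{Step 3. Conclusion.} Apply (\ref{carl}) to $v=\chi(z)y$, where $\chi\in C_c^\infty(-3,3)$ equals $1$ on $[-2,2]$. Take $s=Ns_0$, so that $s^3\ell^{-4}=N^3\varrho^{-2\beta}$. Fix $N$ so large that the term $\chi(y_t-\Delta y)$ is absorbed by the left side, and that $2N(e^{-1}-e^{-2})\ge d+6$. The commutator $[\Delta,\chi]y$ is supported in $\{2\le|z|\le3\}$. By Step 2,
$$
e^{2s/e}\,e^{-(d+5)s_0}\le\varrho^{-C}\Big(e^{2s/e^2}+e^{2se^3}\iint_{1<z<4}|y|\Big).
$$
For small $\varrho$, the term $\varrho^{-C}e^{2s/e^2}$ is at most half the left side. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Sharp}(a)]
Fix $\gamma\ge10$ so large that $p(\gamma-6)\ge\beta=3\gamma/2+3$. This is where $p>3/2$ is used. Let $\mathcal B$ be an open ball with closure in $\Omega\setminus\overline\omega$. After a dilation and a translation in Proposition~\ref{Mesh}, we may assume that $D$ and a translate $\widetilde D$ of it have disjoint closures contained in $\mathcal B$. Write $\widetilde\psi,\widetilde V$ for the translates of $\psi,V$. Multiplying $\psi$ and $\A$ by a constant, we may also assume $|\psi|\le1$. We take $y_0=\widetilde\psi$.

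\medskip
\emph{Step 1. The nonlinearity.} The function $m=h\psi/\A(\min\{h,\bar h\})$ is bounded and continuous in $D$, and it tends to zero at $\partial D$. Write $V=V^+-V^-$. By (ii), $V^-$ has compact support in $D$. Put
$$
\lambda=1+\sup V^-+\sup|m|,\qquad T_0=\int_0^\infty\frac{ds}{\lambda+s^{3/2}},\qquad R=1+M\int_0^{T_0}s^{-d/(2q)}ds.
$$
Let $h_*\in(0,1)$ be a small number, to be fixed in Step 3. Choose a continuous function $\e$ on $D$ such that
$$
\e\ge\exp(-h^{6-\gamma}),\ \text{ with equality where }h\le h_*/2,\qquad\e=R\ \text{ where }h\ge h_*.
$$
Let $G(z)=z\,|\log|z||^{3/2}$ for $0<|z|\le1$, and $G(0)=0$. Define
$$
f(x,y)=\lambda y+\begin{cases}
V^+[y]_{\e}-V^-y-m|y|,&x\in D,\\
\widetilde V\,[y]_{|\widetilde\psi|}+|\widetilde\psi|\,G\big([y]_{|\widetilde\psi|}/|\widetilde\psi|\big),&x\in\widetilde D,\ \widetilde\psi(x)\neq0,\\
0,&\text{otherwise}.
\end{cases}
$$
Clearly $f(x,0)=0$. The function $f$ is continuous, because $G$ is bounded and $V^+\e$, $V^-$, $m$ and $V\psi$ tend to zero at $\partial D$. It is nondecreasing in $y$, by the choice of $\lambda$ and because $G'\ge-1$.

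To check (\ref{modp}), consider an increment of $y$ of size $r\le1/2$. Away from $\partial D$ and $\partial\widetilde D$, the terms containing $V^+$ and $\widetilde V$ are uniformly Lipschitz in $y$. For small $h$ we have $|\psi|\le\e$ and $h^{-\beta}\le|\log\e|^p$. So the increments of these terms are at most
$$
C|\log\e|^p\min\{r,2\e\}\le Cr|\log r|^p.
$$
The $y$-derivative of the term containing $G$ vanishes for $|y|>|\widetilde\psi|$. Since $|\widetilde\psi|\le1$, it is otherwise bounded by $C\log^{3/2}(e/|y|)$. So the increment of this term is at most $Cr|\log r|^{3/2}$. The remaining terms are Lipschitz in $y$.

\medskip
\emph{Step 2. The uncontrolled solution.} Let $\sigma'=-\lambda\sigma-G(\sigma)$, $\sigma(0)=1$. Then $s=-\log\sigma$ solves $s'=\lambda+s^{3/2}$. Hence $\sigma>0$ on $[0,T_0)$ and $\sigma(T_0)=0$. As $G$ is odd and $\Delta\widetilde\psi=\widetilde V\widetilde\psi$, the function $y^*=\sigma(t)\widetilde\psi$ solves (\ref{state}) with $u=0$. Thus $(T_0,0,y^*)$ is admissible.

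\medskip
\emph{Step 3. If $(T,u,y)$ is admissible and $T\le T_0$, then $y=0$ in $D\times(0,T)$.} By Lemma~\ref{Apriori}, $|y|\le R$. In $D$ we have $y(0)=y(T)=0$ and $|y_t-\Delta y|\le C_1h^{-\beta}|y|$. Since $|[y]_\e|\le|y|$, the constant $C_1$ is independent of $h_*$ and $\e$. The same is true of every constant in this step.

Test (\ref{state}) with $e^{\lambda t}\psi$. The control drops out because $\psi=0$ on $\omega$, and we obtain
\begin{equation}\label{balance}
\int_0^Te^{\lambda t}\!\int_Dm\psi\,|y|\,dx\,dt=\int_0^Te^{\lambda t}\!\int_D\psi V^+\big([y]_\e-y\big)\,dx\,dt.
\end{equation}
Note that $m\psi>0$ a.e.\ in $D$.

Suppose that $|y|>\e$ somewhere in $D\times[0,T]$, and let $\varrho$ be the supremum of $h$ over all such points. Then $0<\varrho\le h_*$. By continuity, $|y|\ge\exp(-\varrho^{6-\gamma})$ at some point where $h=\varrho$. We take $h_*\le\min\{\varrho_0,\bar h/5\}$ so small that $s^{-\beta}\A(s)$ increases on $(0,h_*]$, which is possible by (iii). The integrand on the right of (\ref{balance}) vanishes where $h>\varrho$. So the right side is at most
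\begin{equation}\label{error}
C\varrho^{-\beta}\A(\varrho).
\end{equation}

Put $X=\exp(-C_2\varrho^{6-\gamma})$ and $\Sigma=\{\varrho+\varrho^6<h<\varrho+4\varrho^6\}\times(0,T)$. Lemma~\ref{Layer} gives $\iint_\Sigma|y|\ge X$. Apply (iv) with $\vartheta=cX^2$, where $c$ is small. The part of $\Sigma$ where $|\psi|\le\vartheta\A(h)$ then contributes at most $X/2$ to this integral. On the rest of $\Sigma$, (iii) gives
$$
m\psi=\frac{h\psi^2}{\A(h)}\ge\varrho\,\vartheta^2\A(\varrho+\varrho^6)\ge\varrho\,\vartheta^2\A(\varrho)\exp(c\varrho^{5-\gamma}).
$$
So the left side of (\ref{balance}) is at least $c\varrho X^5\A(\varrho)\exp(c\varrho^{5-\gamma})$. Comparison with (\ref{error}) yields
$$
\exp\big(c\varrho^{5-\gamma}-5C_2\varrho^{6-\gamma}\big)\le C\varrho^{-\beta-1}.
$$
We fix $h_*$ so small that this inequality fails for every $\varrho\in(0,h_*]$. Then $|y|\le\e$ in $D\times[0,T]$. The right side of (\ref{balance}) is therefore zero, and $y=0$ in $D\times(0,T)$.

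\medskip
\emph{Step 4. Optimality.} Let $(T,u,y)$ be as in Step 3, and let $\mathcal O$ be the ball $\mathcal B$ with the closure of $\widetilde D$ removed. This set is connected. By Step 3, $y_t-\Delta y+\lambda y=0$ in $\mathcal O\times(0,T)$. So $y(\cdot,t)$ is real analytic in $\mathcal O$. It vanishes in $D$, hence in all of $\mathcal O$.

Thus $y$ and $y^*$ solve the same uncontrolled Dirichlet problem in $\mathcal B$, with the same initial state. Since $f$ is monotone, they coincide in $\mathcal B\times[0,T]$. Now $y(T)=0$ forces $\sigma(T)=0$, that is, $T=T_0$. Therefore $T^*=T_0$, and $u^*=0$ is optimal.
\end{proof}

\begin{Remark}
For the same $f$, let $y_0\in C_0(\Omega)\setminus\{0\}$ be supported in $\mathcal O\setminus\overline D$, with $\|y_0\|_\infty\le1$. Step 3 and the first paragraph of Step 4 show that no $u\in\mathcal U$ steers $y_0$ to zero in a time $T\le T_0$. Hence, if $d\ge3$ and $\omega$ is not dense, the exponent $3/2$ cannot be raised in Proposition~\ref{Control} either.
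\end{Remark}

\begin{proof}[Proof of Theorem~\ref{Sharp}(b)]
After a translation, assume that the closure of $B_{3r}=\{|x|<3r\}$ lies in $\Omega\setminus\overline\omega$. Take $y_0\in C_c^\infty(B_r)$ with $\|y_0\|_\infty=1$. Put $R=1+M\int_0^1s^{-d/(2q)}ds$ and
$$
f(y)=\Lambda\,y\,\big(\max\{p,\log(1/|y|)\}\big)^p,\qquad f(0)=0,
$$
with $\Lambda$ large. This function is odd and increasing, and it satisfies (\ref{modp}).

On the shell $\{r\le|x|\le3r\}$ let $\xi=\big||x|-2r\big|/r$ and $Y=R\exp(1-\xi^{-\gamma})$, where now $\gamma=2/(p-2)$. Then $Y$ is smooth, vanishes on $\partial B_{2r}$, and equals $R$ on the boundary of the shell. We have
$$
|\Delta Y|\le C\xi^{-2\gamma-2}Y=C\xi^{-p\gamma}Y,\qquad\max\{p,\log(1/Y)\}\ge c\xi^{-\gamma}.
$$
So $\Delta Y\le f(Y)$ if $\Lambda$ is large. By (\ref{comp}) and comparison with $\pm Y$, every solution of (\ref{state}) with $u\in\mathcal U$ and $T\le1$ vanishes on $\partial B_{2r}$.

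Let $y^*$ be the solution with $u=0$. It is dominated in modulus by the solution of $\sigma'=-f(\sigma)$, $\sigma(0)=1$. The latter reaches zero at time $\int_0^1ds/f(s)$, which is less than $1$ for large $\Lambda$. So $y^*$ vanishes identically for the first time at some $T_0\in(0,1)$. Uniqueness for the Dirichlet problem in $\Omega\setminus\overline{B_{2r}}$ shows that $y^*=0$ there. Uniqueness in $B_{2r}$ shows that every controlled solution equals $y^*$ in $B_{2r}$ up to time $1$. Hence no solution reaches zero before $T_0$, and $u^*=0$ is optimal.
\end{proof}

\end{document}
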